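\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\F}{\mathbb F}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fL}{\mathfrak L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cl}{cl}

\title{Multiclass Non-learnability Has No Small Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

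\begin{abstract}
If a binary class is hard to learn, then a few of its hypotheses show it: VC dimension $d$ is witnessed by $2^d$ of them. Brukhim, Carmon, Dinur, Moran and Yehudayoff proved that multiclass learnability is characterized by the DS dimension, whose witnesses are finite but have no prescribed size. We determine how large the witnesses must be. Their size has to be a positive power of the number of labels, and every positive power suffices.

For every $D$ there is $c>0$ such that, for all large $K$, some class with $K$ labels has Natarajan dimension $1$ and DS dimension $D$, while all its subclasses of size at most $K^c$ have DS dimension at most $2$. The constant $2$ is optimal. It follows that no dimension with witnesses of size $K^{o(1)}$ characterizes learnability.

The construction does not use hyperbolic pseudo-manifolds. We build pseudo-cubes from nilpotent Lie algebras, show that their dense parts are largely determined by very few labels, and then delete labels at random.
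\end{abstract}

\maketitle

\section{Introduction}

Most lower bounds in learning theory begin by selecting a few hypotheses that a learner cannot tell apart. For binary classes this method is complete. A class of VC dimension $d$ contains $2^d$ hypotheses that are, up to a constant factor, as hard to learn as the whole class. Is the method still complete when the labels are words, programs or molecules, so that their number $K$ is huge?

The classical multiclass dimensions all have witnesses of size $2^d$. This is true of the Natarajan dimension~\cite{Nat} and of the entire family studied in~\cite{BCHL}. Witnesses of bounded size are also behind the notion of finite character in~\cite{BHMSY}. The DS dimension of Daniely and Shalev-Shwartz~\cite{DS} is different. It is witnessed by \emph{pseudo-cubes}, which may have any finite size, and it does not belong to the classical family~\cite{GLU}.

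Brukhim, Carmon, Dinur, Moran and Yehudayoff~\cite{BCDMY} proved that the DS dimension characterizes PAC learnability. Pabbaraju~\cite{Pab}, building on~\cite{HMMS}, has since shown that it determines the realizable sample complexity up to a constant factor. The authors of~\cite{BCDMY} also proved that the Natarajan dimension does not characterize learnability. They turned the hyperbolic pseudo-manifolds of Januszkiewicz and \'Swi\k{a}tkowski~\cite{JS03} into pseudo-cubes of every dimension that contain no square, and compared these to graphs of large girth and large chromatic number. A version for list learning appears in~\cite{LHJG}.

For graphs, much more than large girth is possible. Erd\H{o}s~\cite{Erd} found graphs of arbitrarily large chromatic number in which every subgraph on a small constant fraction of the vertices is $3$-colorable. We know of no comparable result for concept classes. The complexes of~\cite{JS06} avoid longer cycles too, and one can read off from them that the size of witnesses is unbounded. To our knowledge, witnesses of size $\mathrm{polylog}(K)$ had not been ruled out. Such witnesses would be short certificates of hardness, of length polynomial in the length of a label.

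\begin{remark}
The dimensions are defined in Section~\ref{sec:bg}. Logarithms are in base two. The size of a class is the number of its hypotheses. A \emph{$d$-witness} in a class is a subclass of DS dimension at least $d$.
\end{remark}

\subsection{Results}

We identify exactly which witness sizes suffice for detecting that a class is hard to learn.

\begin{atheorem}[Sufficient Size $\equiv$ Polynomial Size]\label{thm:A}
For a function $s:\mathbb N\to\mathbb N$, the two conditions below are equivalent.
\begin{itemize}
\item[--] For every $d$ there is $D$ such that, for all large $K$, every class with at most $K$ labels and DS dimension at least $D$ has a $d$-witness of size at most $s(K)$.
\item[--] There is $\gamma>0$ such that $s(K)\ge K^{\gamma}$ for all large $K$.
\end{itemize}
\end{atheorem}

Changing the dimension does not help. Say that a parameter $\mathsf{dim}$ of concept classes \emph{characterizes learnability} if it is bounded on a family of classes exactly when the DS dimension is bounded on that family. By~\cite{DS,BCDMY}, these are the families with a common bound on the sample complexity.

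\begin{atheorem}[No Dimension Has Small Witnesses]\label{thm:B}
Suppose that $\mathsf{dim}$ characterizes learnability. There are $d$ and $c>0$ such that, for all large $K$, some class with $K$ labels has $\mathsf{dim}\ge d$, while all its subclasses of size at most $K^c$ have $\mathsf{dim}<d$.
\end{atheorem}

Both theorems rest on the following construction, which is our main contribution.

\begin{theorem}\label{thm:main}
For every $D\ge3$ there is $c>0$ such that, for all large $K$, there is a non-empty class $\cH\subseteq[K]^D$ with the following properties.
\begin{enumerate}
\item Every hypothesis has at least $K^c$ neighbors in every direction. In particular, the DS dimension of $\cH$ is $D$.
\item The Natarajan dimension of $\cH$ is $1$.
\item Every subclass of size at most $K^c$ has DS dimension at most $2$.
\end{enumerate}
\end{theorem}

Here is what this means for learning. Draw the target uniformly from $\cH$ and the points uniformly from $[D]$. After at most $D/2$ examples, the test point is new with probability at least $1/2$. Even given all other labels of the target, the label of a new point is uniform over more than $K^c$ values. So every learner errs with probability at least $1/4$, even if it may output $K^c/2$ guesses. Yet a target drawn from any known prior on $K^c$ members of $\cH$ can be learned to error $\epsilon$ with confidence $1-\delta$ from $O((1+\log(1/\delta))/\epsilon)$ examples, by~\cite{Pab}. The hidden constant does not depend on $D$ or $K$.

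The next theorem shows that the polynomial scale and the constant $2$ in Theorem~\ref{thm:main} are both optimal.

\begin{theorem}\label{thm:upper}
For every $d\ge2$ there is a constant $C_d$ such that the following holds. A class with at most $K$ labels and DS dimension at least $D\ge d$ has a $d$-witness of size at most
\[
\max\Bigl\{C_d,\ K^{4d\,(1-\frac1{4d})^{D-d}}\Bigr\}.
\]
If $D\ge3$, it also has a $2$-witness of size $O(\log K)$.
\end{theorem}

So the worst-case size of a witness jumps from at most logarithmic to polynomial between $d=2$ and $d=3$. We do not determine the best exponent $c$ as a function of $D$. Our proof gives $c\ge 2^{-2^{O(D\log D)}}$, and Theorem~\ref{thm:upper} gives $c\le2^{-\Omega(D)}$.

\subsection{Roadmap}

Section~\ref{sec:bg} recalls the dimensions and proves Theorem~\ref{thm:upper}. It also reduces item~3 of Theorem~\ref{thm:main} to a statement about bipartite graphs: they should have no small subgraph of minimum degree three.

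Section~\ref{sec:sig} is about graphs. We introduce \emph{signatures}, and show that in a graph with a signature, every subgraph of minimum degree three has a set of vertices that determines a much larger one.

Section~\ref{sec:con} builds pseudo-cubes whose graphs have signatures, deletes labels at random, and completes the proofs.

\section{Pseudo-cubes and Witnesses}\label{sec:bg}

\subsection{Pseudo-cubes and Their Graphs}

Two words in $\mathcal Y^d$ are \emph{neighbors in direction $i$} if they differ in coordinate $i$ and nowhere else.

\begin{definition}[Dimensions~\cite{Nat,DS,BCDMY}]
A $d$-dimensional \emph{pseudo-cube} is a finite non-empty set $B\subseteq\mathcal Y^d$ in which every word has a neighbor in every direction. The \emph{DS dimension} of $\cH\subseteq\mathcal Y^{\mathcal X}$ is the supremum of all $d$ such that the projection of $\cH$ to some $d$ points contains a $d$-dimensional pseudo-cube. The \emph{Natarajan dimension} is defined in the same way, with the pseudo-cube required to be a product of $d$ sets of size two.
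\end{definition}

A projection of a pseudo-cube to some of its coordinates is a pseudo-cube. If the label $y$ appears in coordinate $i$ of $B$, its \emph{link} is obtained by taking the words with $y$ in coordinate $i$ and erasing that coordinate. A link is a pseudo-cube of dimension $d-1$. Each coordinate carries at least two labels, so $|B|\ge2^d$ by induction.

For a set of words $B$ and coordinates $i\neq j$, the \emph{pair graph} $G_{ij}(B)$ is the following bipartite graph. One side consists of the labels appearing in coordinate $i$, and the other side of the labels appearing in coordinate $j$. The edges are the pairs $(h(i),h(j))$ for $h\in B$. The Natarajan dimension of $B$ is at least $2$ exactly when some pair graph has a $4$-cycle.

\begin{claim}[Dimension Three Gives Degree Three]\label{clm:deg}
Let $B$ be a $3$-dimensional pseudo-cube whose pair graphs have no $4$-cycles. Then $G_{12}(B)$ has minimum degree at least three.
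\end{claim}

\begin{proof}
Let $y$ be a label in coordinate $1$. Its link is a finite subgraph of $G_{23}(B)$ of minimum degree at least two, so it contains a cycle. This cycle has length at least six. It therefore visits three labels in coordinate $2$, and all three are adjacent to $y$ in $G_{12}(B)$. The argument for labels in coordinate $2$ is symmetric.
\end{proof}

\subsection{Finding Witnesses}

We find witnesses by repeatedly passing to a small link. Similar counting in links shows that hyperbolic pseudo-manifolds must be large~\cite{JS03,CKV}. We use the bound of Haussler and Long~\cite{HL}: a subset of $[n]^j$ of Natarajan dimension at most $k$ has at most $\sum_{i=0}^k\binom ji\binom n2^i$ elements.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It is enough to find a small pseudo-cube in a projection of the class, and to pick one hypothesis for each of its words. If the Natarajan dimension is at least $d$, then $2^d$ hypotheses suffice. Assume it is less than $d$.

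Let $B$ be a $j$-dimensional pseudo-cube in a projection, where $j\ge d$. Call $B$ \emph{tiny} if $|B|\le j^{2d}$. In this case $2^j\le j^{2d}$, so $j$ and $|B|$ are bounded in terms of $d$, and we are done.

Suppose $B$ is not tiny. Let $n$ be the largest number of labels in a coordinate of $B$. The Haussler--Long bound gives
\[
|B|\le(jn^2)^d\le|B|^{1/2}n^{2d},
\]
so $|B|\le n^{4d}\le K^{4d}$. In a coordinate with $n$ labels, the rarest label has a link of size at most $|B|/n\le|B|^{1-1/(4d)}$. Start with $j=D$, and pass to such links until the pseudo-cube is tiny or $j=d$. This proves the first statement.

For the second statement, take a $3$-dimensional pseudo-cube in a projection. By Claim~\ref{clm:deg}, one of its pair graphs has a $4$-cycle or has minimum degree at least three. A graph of minimum degree at least three on at most $2K$ vertices has a cycle of length $O(\log K)$. A cycle in a pair graph is a $2$-dimensional pseudo-cube.
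\end{proof}

\section{Signatures and Dense Subgraphs}\label{sec:sig}

We would like to destroy all small subgraphs of minimum degree three by deleting vertices at random. There are far too many candidates for a direct union bound. This section describes a structure that makes a union bound possible.

Throughout the section, $R$ and $L$ are integers and $p$ is a prime, with
\begin{equation}\label{eq:par}
L\ge R\ge5,\qquad 2^R\ge8L^2,\qquad m:=12R<p .
\end{equation}
Vector spaces are over $\F_p$, and graphs are finite, simple and without isolated vertices.

\subsection{Signatures}

Let $E_1,E_2$ be vector spaces. Consider the associative algebra generated by $E_1\oplus E_2$, subject only to the relations that elements of $E_1$ commute with each other and elements of $E_2$ commute with each other. It is the free product of the polynomial algebras $\Sym(E_1)$ and $\Sym(E_2)$. As a vector space, it is the direct sum of $\F_p$ and the spaces
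\[
\Sym^{a_1}(E_{b_1})\otimes\cdots\otimes\Sym^{a_s}(E_{b_s}),\qquad s\ge1,\quad a_t\ge1,\quad b_t\neq b_{t+1}.
\]
Such a summand has $s$ \emph{blocks} and \emph{length} $a_1+\dots+a_s$.

Let $\cA_m=\cA_m(E_1,E_2)$ be the quotient by all summands of length more than $m$. Let $J_b\subseteq\cA_m$ be the sum of the summands whose last block comes from $E_b$. Then $\cA_m=\F_p\oplus J_1\oplus J_2$, and we write $\cA_m^+=J_1\oplus J_2$. For $\alpha\in\cA^+_m$, let $\exp(\alpha)=\sum_{k=0}^m\alpha^k/k!$.

\begin{definition}[Signature]\label{def:sig}
Let $G$ be a bipartite graph with sides $V_1,V_2$. A \emph{signature} on $G$ is a map $\sigma$ from its edges to some $\cA_m(E_1,E_2)$ with two properties.
\begin{enumerate}
\item Each $\sigma(e)$ is a product of elements $\exp(\eps)$ with $\eps\in E_1\cup E_2$.
\item If distinct edges $e,e'$ share a vertex in $V_b$, then $\sigma(e')=\sigma(e)\exp(\eps)$ for some non-zero $\eps\in E_b$.
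\end{enumerate}
\end{definition}

This is a variant of the Magnus expansion of a word~\cite{Mag} and of Chen's signature of a path~\cite{Chen}. For the rest of the section, fix a graph $G$ with a signature $\sigma$. Let $\varphi(e)$ be the truncation of $\sigma(e)$ to $\cA_{4R}$. It has constant term $1$, so it is invertible. By property~2, distinct edges with a common vertex have distinct values of $\varphi$.

A \emph{walk} always means a non-backtracking walk. We denote its vertices by $v_0,\dots,v_\ell$ and its edges by $e_1,\dots,e_\ell$, where $\ell\ge1$.

The signatures of two edges at a vertex of $V_b$ differ by an element of $J_b$. So for $u\in V_1$, the component of $\sigma(e)$ in $\F_p\oplus J_2$ is the same for all edges $e$ at $u$. Call it $\psi(u)$. For $v\in V_2$, let $\psi(v)$ be the common component in $J_1$ of the signatures of the edges at $v$. Then $\sigma(uv)=\psi(u)+\psi(v)$, and along every walk
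\begin{equation}\label{eq:tel}
\sum_{t=1}^\ell(-1)^{t-1}\sigma(e_t)=\psi(v_0)+(-1)^{\ell-1}\psi(v_\ell).
\end{equation}
The same identity holds for $\varphi$ and the truncation $\bar\psi$ of $\psi$. Note that $\varphi(e)$ determines $\bar\psi$ at each end of $e$.

\subsection{Independent Walks}

A walk is \emph{independent} if $\varphi(e_1),\dots,\varphi(e_\ell)$ are linearly independent. We show that independent walks are determined by their ends, and that most walks are independent even when their length is exponential in $R$.

The first proof uses Jennrich's uniqueness argument for tensors of order three~\cite{Har}. Paths are recovered from signature tensors in a different setting in~\cite{PSS}.

\begin{lemma}[Ends Determine Independent Walks]\label{lem:uniq}
For any two vertices $u,v$ of $G$, there is at most one independent walk from $u$ to $v$.
\end{lemma}

\begin{proof}
The rule
\[
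\eps\mapsto\eps\otimes1\otimes1+1\otimes\eps\otimes1+1\otimes1\otimes\eps
\]
extends to an algebra homomorphism $\Delta:\cA_{12R}\to\cA_{4R}^{\otimes3}$. Indeed, it respects the commutation relations, and it sends products of more than $12R$ generators to zero. The three terms commute, so $\Delta(\exp\eps)=(\exp\eps)^{\otimes3}$. By property~1, $\Delta(\sigma(e))=\varphi(e)^{\otimes3}$.

Let $(e_t)$ and $(e'_s)$ be independent walks from $u$ to $v$. Their lengths have the same parity. Applying $\Delta$ to~\eqref{eq:tel} gives
\[
\sum_t(-1)^t\varphi(e_t)^{\otimes3}=\sum_s(-1)^s\varphi(e'_s)^{\otimes3}.
\]
Fix $t$. Choose a linear functional $\lambda$ that is $1$ on $\varphi(e_t)$ and $0$ on the other vectors of the first walk. Apply it to the first tensor factor:
\[
(-1)^t\varphi(e_t)^{\otimes2}=\sum_s(-1)^s\lambda(\varphi(e'_s))\,\varphi(e'_s)^{\otimes2}.
\]
The left side is a matrix of rank one. By independence, the rank of the right side is the number of its non-zero terms. So $\varphi(e_t)$ is proportional to some $\varphi(e'_s)$, and the two are equal because their constant terms are $1$. By symmetry, the two walks have the same set of $\varphi$-values, and hence the same length.

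It remains to compare their orders. Suppose the first $t-1$ edges agree, so that both $e_t$ and $e'_t$ leave $v_{t-1}$. We have $\varphi(e'_t)=\varphi(e_s)$ for some $s$, and $s\ge t$ because the second walk is independent. Let $v_k$, with $k\in\{s-1,s\}$, be the end of $e_s$ on the same side as $v_{t-1}$. Then $\bar\psi(v_k)=\bar\psi(v_{t-1})$.

If $s>t$, then $e_t,\dots,e_k$ is a non-empty walk of even length. By~\eqref{eq:tel}, the alternating sum of $\varphi$ along it is zero, which contradicts independence. So $s=t$. The edges $e_t,e'_t$ share a vertex and a $\varphi$-value, and are therefore equal.
\end{proof}

A \emph{continuation} of a directed edge $u\to v$ is a directed edge $v\to w$ with $w\neq u$. A \emph{continuation tree} is a rooted tree whose nodes $z$ carry directed edges $e_z$. Each node has at most two children, and they carry distinct continuations of its edge.

\begin{lemma}[Shallow Trees are Independent]\label{lem:tree}
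In a continuation tree of depth at most $2R$, the vectors $\varphi(e_z)$, indexed by all nodes $z$, are linearly independent.
\end{lemma}

\begin{proof}
Multiply all the vectors on the left by the inverse of the vector at the root. Let $z$ be a node of depth $s$, reached from the root through $z_1,\dots,z_s=z$. Its vector becomes
\[
\exp(\eps_{z_1})\cdots\exp(\eps_{z_s}).
\]
By property~2, the $\eps_{z_t}$ are non-zero, and siblings have different values of $\eps$. The $\eps_{z_t}$ alternate between $E_1$ and $E_2$, starting from the same space for all $z$.

Put $u(\eps)=\eps+\eps^2/2$. If $\eps,\eps'\in E_b$ are distinct and non-zero, then $u(\eps),u(\eps')$ are linearly independent. Otherwise $\eps'=a\eps$ for a scalar $a$ with $a^2=a$.

Suppose there is a non-trivial linear relation with coefficients $c_z$. Let $s$ be the largest depth of a node with $c_z\ne0$. Clearly $s\ge1$. Project the relation to the summands that have exactly $s$ blocks, each of degree one or two. All these summands are present in $\cA_{4R}$, since $2s\le4R$. Nodes of depth less than $s$ contribute nothing, and we get
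\[
\sum_{z\text{ of depth }s}c_z\,u(\eps_{z_1})\otimes\cdots\otimes u(\eps_{z_s})=0.
\]
Group the terms by $z_1$. There are at most two groups and their first factors are independent, so each group sums to zero. Repeating this with $z_2,\dots,z_s$ shows that $c_z=0$ at depth $s$, a contradiction.
\end{proof}

In particular, every walk with at most $2R+1$ edges is independent. By~\eqref{eq:tel}, a closed walk is never independent. Hence
\begin{equation}\label{eq:girth}
\text{a graph with a signature has no $4$-cycle.}
\end{equation}

Now let $M$ be a subgraph of $G$ of minimum degree at least three. For each directed edge of $M$, fix two continuations in $M$ and name them $0$ and $1$. Fix an edge $e$ of $M$. Two strings $a,b\in\{0,1\}^L$ define a walk $\omega(a,b)$ with $2L+1$ edges. Its middle edge is $e$, and it continues according to $a$ at one end of $e$ and according to $b$ at the other.

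\begin{lemma}[Long Walks are Often Independent]\label{lem:long}
At least half of the walks $\omega(a,b)$ are independent.
\end{lemma}

\begin{proof}
Choose $a,b$ uniformly at random. List the edges of the walk in the following order: the $2R+1$ central edges, then the rest of the $a$-side from the center outwards, and then the rest of the $b$-side in the same way. The central edges are independent by Lemma~\ref{lem:tree}. We bound the probability that the vector of a later edge is spanned by the vectors listed before it.

Consider the edge reached after $t>R$ steps on one of the sides. Condition on all the bits, except for bits $t-R+1,\dots,t$ on this side. The free bits choose a uniform leaf $z$ of a full binary continuation tree of depth $R$, and our edge is $e_z$. Every edge listed earlier is either fixed by the conditioning or carried by a proper ancestor of $z$. Let $T$ be the span of the vectors of the earlier edges that are fixed. Then $\dim T\le2L$.

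Call $z$ \emph{bad} if $\varphi(e_z)$ is spanned by $T$ and the vectors at the proper ancestors of $z$. Each bad leaf $z$ gives an element of $T$ of the form $\varphi(e_z)$ minus a combination of vectors at internal nodes. By Lemma~\ref{lem:tree}, these elements are linearly independent. So at most $2L$ of the $2^R$ leaves are bad.

A union bound over at most $2L$ edges shows that the walk is dependent with probability at most $4L^2/2^R\le1/2$.
\end{proof}

\subsection{Few Vertices Determine Many}

For a set $U$ of vertices of $G$, let $\cl(U)$ be the set of vertices that lie on an independent walk in $G$ with $2L+1$ edges and both ends in $U$. This set depends only on $U$ and $(G,\sigma)$. By Lemma~\ref{lem:uniq},
\begin{equation}\label{eq:cl}
|\cl(U)|\le(2L+2)|U|^2.
\end{equation}

\begin{prop}[Seeds of a Dense Subgraph]\label{prop:seed}
Let $M$ be a non-empty subgraph of $G$ with vertex set $V$ and minimum degree at least three. There is a non-empty $U\subseteq V$ such that
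\[
|\cl(U)\cap V|\ge2^{L-5}|U|.
\]
\end{prop}

\begin{proof}
Let $U_1,U_2$ be independent random subsets of $V$, each containing every vertex independently with probability $4/2^L$. Put $U=U_1\cup U_2$.

Fix $v\in V$ and an edge $e$ of $M$ at $v$. Call $(a,b)$ \emph{good} if $\omega(a,b)$ is independent. Call $a$ \emph{rich} if $(a,b)$ is good for at least $2^L/4$ strings $b$. By Lemma~\ref{lem:long}, at least $2^L/3$ strings are rich.

The half-walks defined by the rich strings are distinct, independent, and start at the same vertex. By Lemma~\ref{lem:uniq}, they end at distinct vertices. So with probability at least $1-\exp(-4/3)$, the set $U_1$ contains the end of the half-walk of some rich $a$. Condition on such a $U_1$, and fix such an $a$. By the same reasoning, the strings $b$ for which $(a,b)$ is good lead to at least $2^L/4$ distinct vertices. The set $U_2$ contains one of them with probability at least $1-\exp(-1)$.

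It follows that $\Pr[v\in\cl(U)]\ge1/3$ for every $v\in V$. Therefore
\[
\mathbb E\bigl[\,|\cl(U)\cap V|-2^{L-5}|U|\,\bigr]\ge\frac{|V|}3-\frac{|V|}4>0.
\]
Take an outcome in which this difference is positive. Then $U\ne\emptyset$, because $\cl(\emptyset)=\emptyset$.
\end{proof}

\section{Non-learnability $\not\equiv$ Small Witnesses}\label{sec:con}

\subsection{Outline}

It is natural to try to prove Theorem~\ref{thm:main} by letting the girth of the pair graphs grow. For $D\ge4$ this has the opposite effect. If the girth exceeds $2g$, then some label has degree at most $N=(2K)^{1/g}+1$ in a pair graph. Its link has at most $N$ labels in one coordinate. Since there are no $4$-cycles, it has at most $N^2$ labels in every other coordinate. This gives a $3$-witness of size at most $N^5$, which is $K^{o(1)}$ when $g\to\infty$. The girth in Theorem~\ref{thm:main} must therefore stay bounded.

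We use signatures instead. For every large prime $p$ we build a pseudo-cube with at most $p^r$ labels, in which every word has at least $p-1$ neighbors in each direction and every pair graph has a signature. We then keep each label with probability $p^{-1/2}$. A seed in Proposition~\ref{prop:seed} can be chosen in about $p^r$ ways, and it accounts for $2^{L-5}$ labels that must all be kept. So we need $2^L$ to be much larger than $r$. This is possible because $\log r$ is polynomial in $R$, while $L$ may be exponential in $R$.

Fix $D\ge3$. Choose $R\ge5$ such that $2^R\ge8\bigl((24R)^{D-1}+9\bigr)^2$. Some $R=O(D\log D)$ works. Set
\[
m=12R,\qquad r=2^{(2m)^{D-1}},\qquad L=(2m)^{D-1}+9,
\]
and let $p>m^{D-1}$ be a prime. Then~\eqref{eq:par} holds, and also
\[
2^{L-5}=16r\qquad\text{and}\qquad2^m\ge3D^2.
\]
The numbers $R,m,r,L$ do not depend on $p$.

Two ingredients of the construction are borrowed. The labels are cosets, as in~\cite{BCDMY}. The group is built by induction over sets of generators, in a way that respects the deletion of generators, as in~\cite{JS03}. We carry out the induction with Lie algebras, which keeps the size polynomial in $p$. Coset complexes of nilpotent subgroups are also used to build high-dimensional expanders~\cite{KO}.

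\subsection{The Lie Algebra}

For $S\subseteq[D]$, let $\fL_S$ be the free Lie algebra over $\F_p$ on the generators $x_i$, $i\in S$. We regard $\fL_{S'}$ as a subalgebra of $\fL_S$ when $S'\subseteq S$, and write $S-i$ for $S\setminus\{i\}$. The algebra $\fL_S$ is multigraded by the number of occurrences of each generator. Let $\partial_i$ be the derivation that multiplies a homogeneous element by its degree in $x_i$. Let $\pi_i$ be the homomorphism that sets $x_i=0$.

We define multigraded ideals $I_S\subseteq\fL_S$ and quotients $\fg_S=\fL_S/I_S$ by induction on $|S|$. For $|S|\le1$, let $I_S=0$.

Let $|S|\ge2$, and let $i<j$ be elements of $S$. Put
\[
\fk=\fg_{S-j}\times\fg_{S-i}.
\]
Let $E_1$ and $E_2$ be copies of the vector spaces $\fg_{S-j}$ and $\fg_{S-i}$. We mark elements of these copies with a bar. The first factor of $\fk$ acts on $E_1$ by the adjoint action and on $E_2$ by zero. The second factor acts on $E_2$ by the adjoint action and on $E_1$ by zero. This extends to an action of $\fk$ on $\cA_m(E_1,E_2)$ by derivations. Regard $\cA_m^+$ as a Lie algebra under the commutator, and form the semidirect product
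\[
\fq_{S,ij}=\cA_m^+\rtimes\fk .
\]
Define a homomorphism $\theta_{S,ij}:\fL_S\to\fq_{S,ij}$ by
\[
x_i\mapsto(\bar x_i;\,x_i,0),\qquad
x_j\mapsto(\bar x_j;\,0,x_j),\qquad
x_l\mapsto(0;\,x_l,x_l)\quad\text{for }l\ne i,j.
\]
Here $\bar x_i\in E_1$ and $\bar x_j\in E_2$. Finally, let
\[
I_S=\bigcap_{i<j}\ker\theta_{S,ij}.
\]
The algebra $\fq_{S,ij}$ inherits a multigrading from $\fg_{S-j}$ and $\fg_{S-i}$, and $\theta_{S,ij}$ preserves it. So $I_S$ is multigraded.

The space $E_1$ is an abelian Lie subalgebra of $\cA_m^+$ and is stable under $\fk$. We claim that
\begin{equation}\label{eq:euler}
\theta_{S,ij}(\xi)=\bigl(\overline{\partial_i\xi};\ \xi,\ \pi_i\xi\bigr)\in E_1\rtimes\fk\qquad\text{for all }\xi\in\fL_{S-j}.
\end{equation}
Indeed, the right side is a homomorphism in $\xi$ because $\partial_i$ is a derivation, and the two sides agree on generators. The symmetric formula holds on $\fL_{S-i}$.

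The next lemma says that the inductive step does not enlarge the subalgebras that were already built.

\begin{lemma}[Consistency]\label{lem:cons}
If $S'\subseteq S$, then $I_S\cap\fL_{S'}=I_{S'}$.
\end{lemma}

\begin{proof}
We use induction on $|S|$. It suffices to treat $|S|\ge2$ and $S'=S-l$.

Take a pair $i<j$ that contains $l$. On $\fL_{S-l}$, one component of $\theta_{S,ij}$ is the quotient map to $\fg_{S-l}$. So $I_S\cap\fL_{S-l}\subseteq I_{S-l}$.

Conversely, let $\xi\in I_{S-l}$, and let $i<j$ be any pair in $S$. We show that $\theta_{S,ij}(\xi)=0$.

Suppose $l\in\{i,j\}$. By symmetry, say $l=j$. The ideal $I_{S-j}$ is multigraded, so it contains $\partial_i\xi$ and $\pi_i\xi$. By induction,
\[
\pi_i\xi\in I_{S-j}\cap\fL_{S-i-j}=I_{S-i-j}\subseteq I_{S-i}.
\]
So all three components in~\eqref{eq:euler} vanish.

Suppose $l\notin\{i,j\}$. By induction there are homomorphisms $\fg_{S-l-j}\to\fg_{S-j}$ and $\fg_{S-l-i}\to\fg_{S-i}$ that fix the generators. They induce a homomorphism between the corresponding algebras $\cA_m$, which is compatible with the actions. We obtain a Lie homomorphism $\iota:\fq_{S-l,ij}\to\fq_{S,ij}$. The maps $\theta_{S,ij}$ and $\iota\circ\theta_{S-l,ij}$ agree on the generators of $\fL_{S-l}$. Hence $\theta_{S,ij}(\xi)=\iota(\theta_{S-l,ij}(\xi))=0$.
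\end{proof}

Write $\fg=\fg_{[D]}$.

\begin{lemma}[Size]\label{lem:size}
We have $\dim\fg\le r$. The algebras $\fg$ and $\fq_{[D],ij}$ are nilpotent of class less than $p$.
\end{lemma}

\begin{proof}
Let $r_s$ be the largest dimension of $\fg_S$ with $|S|=s$, so that $r_1=1$. For $|S|=s+1$,
\[
\dim\fq_{S,ij}\le\sum_{k=1}^m(2r_s)^k+2r_s\le3(2r_s)^m.
\]
The algebra $\fg_S$ embeds in the product of at most $D^2/2$ such algebras. So
\[
2r_{s+1}\le3D^2(2r_s)^m\le(2r_s)^{2m},
\]
and $\log(2r_D)\le(2m)^{D-1}$.

By the same induction, all non-zero homogeneous elements of $\fq_{S,ij}$ and $\fg_S$ have total degree between $1$ and $m^{|S|-1}$. This bounds the nilpotency class by $m^{D-1}<p$.
\end{proof}

\subsection{The Coset Class}

We pass from Lie algebras to groups in the standard way.

\begin{fact}[Lazard Correspondence~\cite{Laz}; see~{\cite[Chapters 9 and 10]{Khu}}]\label{fact:laz}
On a Lie algebra over $\F_p$ that is nilpotent of class less than $p$, the Baker--Campbell--Hausdorff formula defines a group operation $*$ with identity $0$. If $[\xi,\eta]=0$, then $\xi*\eta=\xi+\eta$. Subalgebras are subgroups, ideals are normal subgroups, and Lie homomorphisms are group homomorphisms. If the Lie algebra is an associative algebra in which all products of $p$ elements vanish, then $\exp(\xi*\eta)=\exp(\xi)\exp(\eta)$.
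\end{fact}

Let $P_i\subseteq\fg$ be the image of $\fL_{[D]-i}$. It consists of the elements of degree zero in $x_i$, and it is a subgroup. Let $W$ be the subgroup of $\fg$ generated by the elements $ax_i$, for $a\in\F_p$ and $i\in[D]$. Define
\[
\cH_0=\{h_w:w\in W\},\qquad h_w=(w*P_1,\dots,w*P_D).
\]
Each coordinate carries at most $|\fg|\le p^r$ labels.

For $w\in W$ and $i\in[D]$, call $\{h_{w*(ax_i)}:a\in\F_p\}$ a \emph{line in direction $i$}. Its words agree outside coordinate $i$, because $x_i\in P_l$ for $l\ne i$. Lemma~\ref{lem:cons} shows that $x_i\neq0$ in $\fg$, so $x_i\notin P_i$. The words of the line therefore carry $p$ distinct labels in coordinate $i$.

\begin{prop}[Pair Graphs Have Signatures]\label{prop:sig}
Every pair graph of $\cH_0$ has a signature.
\end{prop}

\begin{proof}
Fix $i<j$. Let $V_1$ be the set of labels in coordinate $j$, and $V_2$ the set of labels in coordinate $i$. The map $\theta_{[D],ij}$ induces a group homomorphism $\theta:\fg\to\cA_m^+\rtimes\fk$. In the target group, $\cA_m^+$ is a normal subgroup and $\fk$ is a complement. So there is a unique decomposition
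\[
\theta(w)=\alpha(w)*\kappa(w),\qquad\alpha(w)\in\cA_m^+,\quad\kappa(w)\in\fk.
\]
Put $\sigma(w)=\exp(\alpha(w))$.

Let $g\in P_j$ be represented by $\xi\in\fL_{[D]-j}$. By~\eqref{eq:euler}, $\theta(g)$ lies in the subgroup $E_1\rtimes\fk$, so $\alpha(g)\in E_1$. Moreover,
\[
\alpha(g)=0\iff\theta(g)\in\fk\iff\partial_i\xi\in I_{[D]-j}\iff\partial_i\xi\in I_{[D]}\iff g\in P_i.
\]
The second equivalence is~\eqref{eq:euler}, and the third is Lemma~\ref{lem:cons}. The last holds because all degrees in $\fg$ are less than $p$.

For every $w$ we have $\alpha(w*g)=\alpha(w)*\eps$, where $\eps=\kappa(w)*\alpha(g)*\kappa(w)^{-1}$. Since $E_1$ is normal in $E_1\rtimes\fk$, the element $\eps$ lies in $E_1$. Thus, for $g\in P_j$,
\begin{equation}\label{eq:step}
\sigma(w*g)=\sigma(w)\exp(\eps),\qquad\text{where }\eps\in E_1,\text{ and }\eps=0\iff g\in P_i.
\end{equation}
The symmetric statement holds for $g\in P_i$, with $\eps\in E_2$.

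Two elements $w,w'\in W$ define the same edge of the pair graph exactly when $w^{-1}*w'\in P_i\cap P_j$. By~\eqref{eq:step}, $\sigma$ is well defined on edges and satisfies property~2 of Definition~\ref{def:sig}. Every generator of $W$ lies in $P_i$ or in $P_j$, and $\sigma(0)=1$. So~\eqref{eq:step} gives property~1 as well.
\end{proof}

\begin{remark}
By~\eqref{eq:girth}, $\cH_0$ is a $D$-dimensional pseudo-cube of Natarajan dimension $1$. This already gives a proof of the separation in~\cite{BCDMY} that uses no topology.
\end{remark}

\subsection{Deleting Labels}

In each coordinate, keep every label with probability $p^{-1/2}$, all choices being independent. Let $\cH$ consist of the words of $\cH_0$ all of whose labels are kept. In the next two lemmas, $D$ is fixed and $p\to\infty$.

\begin{lemma}[The Pseudo-cube Survives]\label{lem:survive}
With probability $1-o(1)$, the class $\cH$ is non-empty and each of its words has at least $\sqrt p/2-1$ neighbors in $\cH$ in every direction.
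\end{lemma}

\begin{proof}
A line in direction $i$ carries $p$ labels in coordinate $i$. By Chernoff's bound, fewer than $\sqrt p/2$ of them are kept with probability at most $\exp(-\sqrt p/8)$. There are at most $Dp^r$ lines, so with probability $1-o(1)$ this happens for none of them. This gives the neighbors. To find a word of $\cH$, start from any word of $\cH_0$, and for $i=1,\dots,D$ move along a line in direction $i$ to a kept label.
\end{proof}

\begin{lemma}[Small Dense Subgraphs Disappear]\label{lem:die}
With probability $1-o(1)$, no pair graph of $\cH$ has a non-empty subgraph of minimum degree at least three on at most $p^{1/8}$ vertices.
\end{lemma}

\begin{proof}
Fix a pair graph $G$ of $\cH_0$, with the signature from Proposition~\ref{prop:sig}. Suppose $G$ has such a subgraph and all its vertices are kept. Recall that $2^{L-5}=16r$. By Proposition~\ref{prop:seed}, there is a set $U$ of size $k$, with $1\le k\le p^{1/8}$, such that at least $16rk$ vertices of $\cl(U)$ are kept.

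For a fixed $U$, the set $\cl(U)$ is not random. By~\eqref{eq:cl}, for large $p$,
\[
|\cl(U)|\le(2L+2)p^{1/4}\le p^{3/8}.
\]
So the probability that at least $16rk$ of its vertices are kept is at most
\[
\bigl(p^{3/8}\cdot p^{-1/2}\bigr)^{16rk}=p^{-2rk}.
\]
There are at most $(2p^r)^k$ sets $U$ of size $k$. Summing over $k$ and over the pair graphs bounds the failure probability by $D^2\sum_{k\ge1}(2p^{-r})^k=o(1)$.
\end{proof}

\subsection{Wrapping Up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=1/(9r)$, and let $K$ be large. By Bertrand's postulate there is a prime $p$ with $K^{1/r}/2<p\le K^{1/r}$. Since $K$ is large, $K^c\le p^{1/8}/2$.

Choose $\cH$ satisfying the conclusions of Lemmas~\ref{lem:survive} and~\ref{lem:die}. Each coordinate carries at most $p^r\le K$ labels, so after renaming them $\cH\subseteq[K]^D$. Item~1 follows from Lemma~\ref{lem:survive}. Item~2 follows from Proposition~\ref{prop:sig}, from~\eqref{eq:girth}, and from $|\cH|\ge2$.

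For item~3, suppose a subclass of size at most $K^c$ has DS dimension at least $3$. Its projection to some three coordinates contains a pseudo-cube $B$ with $|B|\le K^c$. The pair graphs of $B$ are subgraphs of pair graphs of $\cH$. They have no $4$-cycles, and they have at most $2K^c\le p^{1/8}$ vertices. By Claim~\ref{clm:deg}, one of them has minimum degree at least three. This contradicts Lemma~\ref{lem:die}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Assume the first condition. Let $D\ge3$ be a value that it provides for $d=3$, and let $c$ be given by Theorem~\ref{thm:main}. The class from that theorem has no $3$-witness of size at most $K^c$. So $s(K)>K^c$ for all large $K$.

Assume the second condition. Given $d$, which we may take to be at least $2$, choose $D\ge d$ with $4d(1-\frac1{4d})^{D-d}\le\gamma$. Theorem~\ref{thm:upper} gives a $d$-witness of size at most $\max\{C_d,K^\gamma\}$. This is at most $s(K)$ for all large $K$.
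\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
There is $d$ such that all classes of DS dimension at most $2$ have $\mathsf{dim}<d$. There is then $D\ge3$ such that all classes with $\mathsf{dim}<d$ have DS dimension less than $D$. Apply Theorem~\ref{thm:main} with this $D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCHL} S.~Ben-David, N.~Cesa-Bianchi, D.~Haussler, and P.~M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. \emph{J. Comput. System Sci.} 50, 1995.

\bibitem{BHMSY} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence} 1, 2019.

\bibitem{BCDMY} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022. arXiv:2203.01550.

\bibitem{Chen} K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.} 65, 1957.

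\bibitem{CKV} A.~Constantinescu, T.~Kahle, and M.~Varbaro. Linear syzygies, flag complexes, and regularity. \emph{Collect. Math.} 67, 2016. arXiv:1410.4582.

\bibitem{DS} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.

\bibitem{Erd} P.~Erd\H{o}s. On circuits and subgraphs of chromatic graphs. \emph{Mathematika} 9, 1962.

\bibitem{GLU} P.~Gourdeau, T.~Lechner, and R.~Urner. On the computability of multiclass PAC learning. arXiv:2502.06089, 2025.

\bibitem{HMMS} S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

\bibitem{Har} R.~A. Harshman. Foundations of the PARAFAC procedure. \emph{UCLA Working Papers in Phonetics} 16, 1970.

\bibitem{HL} D.~Haussler and P.~M. Long. A generalization of Sauer's lemma. \emph{J. Combin. Theory Ser. A} 71, 1995.

\bibitem{JS03} T.~Januszkiewicz and J.~\'Swi\k{a}tkowski. Hyperbolic Coxeter groups of large dimension. \emph{Comment. Math. Helv.} 78, 2003.

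\bibitem{JS06} T.~Januszkiewicz and J.~\'Swi\k{a}tkowski. Simplicial nonpositive curvature. \emph{Publ. Math. IH\'ES} 104, 2006.

\bibitem{KO} T.~Kaufman and I.~Oppenheim. Construction of new local spectral high dimensional expanders. \emph{STOC}, 2018.

\bibitem{Khu} E.~I. Khukhro. \emph{$p$-Automorphisms of Finite $p$-Groups}. Cambridge University Press, 1998.

\bibitem{Laz} M.~Lazard. Sur les groupes nilpotents et les anneaux de Lie. \emph{Ann. Sci. \'Ecole Norm. Sup.} 71, 1954.

\bibitem{LHJG} X.~Li, A.~Han, J.~Jiang, and J.~Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

\bibitem{Mag} W.~Magnus. Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring. \emph{Math. Ann.} 111, 1935.

\bibitem{Nat} B.~K. Natarajan. On learning sets and functions. \emph{Machine Learning} 4, 1989.

\bibitem{Pab} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

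\bibitem{PSS} M.~Pfeffer, A.~Seigal, and B.~Sturmfels. Learning paths from signature tensors. \emph{SIAM J. Matrix Anal. Appl.} 40, 2019.

\end{thebibliography}

\end{document}
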